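# On Higher-Order Symmetric Duality over Cones: A Counterexample and a Short Proof of a Corrected Strong Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the Mond–Weir strong duality theorem of Yang, Yang and Yip (*J. Oper. Res. Soc. China* 1:453–465, 2013) is false as stated, and we give a short proof, without a multiplier rule, of a corrected version. We add a rank condition, which is necessary for the conclusion. We also assume that the constraint cone has nonempty interior or that one gradient is locally continuous. Neither addition is needed when the number of objectives equals the dimension of the variable $y$. The Wolfe theorem also fails, and the same argument repairs it for interior weights under similar conditions.

**Keywords** Multiobjective programming · Higher-order symmetric duality · Strong duality · Converse duality · Support functions · Feasible directions

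## 1 Introduction

Symmetric dual nonlinear programs go back to Dantzig et al. [3], and higher-order duals to Mangasarian [7]. Chen [2] combined the two notions for multiobjective programs containing support functions. Agarwal et al. [1] repaired gaps in his work. A further strong duality theorem was given by Yang, Yang and Lee [8], and Debnath et al. [4] later dropped one of its hypotheses. Mond–Weir and Wolfe pairs over cones were proposed by Lee and Kim [6]. One of their assumptions involved an unknown multiplier, so Yang, Yang and Yip [9] stated new duality theorems for these pairs.

The main result of [9], Theorem 3.1, cannot be proved as printed. With $l$ objectives and $y\in\mathbb R^m$, its hypotheses force $l\le m$. For every $l<m$ we give quadratic data which satisfy those hypotheses although the dual is infeasible (Example 3.1).

In this note we prove the conclusions of that theorem under an additional rank condition. The condition follows from the first conclusion, so it excludes no instance in which the printed statement is true. For $l=m$ we obtain the theorem with no additional assumption. For $l<m$ we also need the constraint cone to have nonempty interior, as the multiplier rule quoted in [9] requires, or else one of the gradients $\nabla_{p_i}h_i$ to be continuous near the solution. We leave undecided the case where $l<m$ and both of these regularity conditions fail.

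The proof in [9] analyses a Fritz John system of eleven relations in five groups of multipliers. We instead move along a straight line to obtain one inequality, (3.1) below, and read off the conclusions by varying its arguments one at a time. This is the classical method of feasible directions, with $\nabla_{p_i}h_i$ treated as an independent variable as in the Legendre transformation. When the cone has interior points, only the chain rule and elementary separation are used.

## 2 Notations and Preliminaries

For a closed convex cone $Q$, let $Q^*=\{w: w^Tx\ge0\text{ for all }x\in Q\}$, so that $Q^{**}=Q$. The orthogonal complement of a vector or subspace is marked by $\perp$; in particular, $0^\perp$ is the whole space. We write $e=(1,\dots,1)^T\in\mathbb R^l$. Sums run from $1$ to $l$, and derivatives are Fréchet derivatives.

**Definition 2.1** Let $K\subseteq\mathbb R^l$ be a closed convex cone. A feasible point $\bar X$ is $K$-weakly efficient for minimizing a map $F$ if no feasible $X$ satisfies $F(\bar X)-F(X)\in\operatorname{int}K$. Maximizing $F$ means minimizing $-F$.

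**Definition 2.2** A nonempty compact convex set $S$ has support function $s(x|S)=\max_{w\in S}x^Tw$.

We include the proof of the following standard fact.

**Lemma 2.1** *Let $Q\subseteq\mathbb R^n$ be a closed convex cone, let $S_i\subseteq\mathbb R^n$ be nonempty compact convex sets, and let $\lambda_i>0$. If $\bar x$ minimizes $\sum\lambda_is(x|S_i)$ over $Q$, then there are $w_i\in S_i$ such that*
$$\sum\lambda_iw_i\in Q^*,\qquad \bar x^T\sum\lambda_iw_i=0,\qquad \bar x^Tw_i=s(\bar x|S_i)\quad\text{for all }i.$$

*Proof* The function being minimized is $s(\cdot|S)$, where $S=\sum\lambda_iS_i$. By homogeneity its minimum is $0$. If $S$ missed $Q^*$, strict separation would give $x\in Q^{**}=Q$ with $s(x|S)<0$. Hence some $\sum\lambda_iw_i\in S$ lies in $Q^*$, and
$$0\le\sum\lambda_i\bar x^Tw_i\le\sum\lambda_is(\bar x|S_i)=0.$$
Equality must hold term by term in the second inequality. $\square$

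## 3 Mond–Weir Type Duality

Let $Q_1\subseteq\mathbb R^n$ and $Q_2\subseteq\mathbb R^m$ be closed convex cones. For $i=1,\dots,l$, let $C_i\subseteq\mathbb R^n$ and $D_i\subseteq\mathbb R^m$ be nonempty compact convex sets. Let $f_i$, $h_i$ and $g_i$ be differentiable real functions on $\mathbb R^n\times\mathbb R^m$, $\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ and $\mathbb R^n\times\mathbb R^m\times\mathbb R^n$, respectively. For $X=(x,y,\lambda,z,p)$ and $U=(u,v,\lambda,\omega,r)$, put
$$\begin{aligned}
P_i(X)&=f_i(x,y)+s(x|C_i)-y^Tz_i+h_i(x,y,p_i)-p_i^T\nabla_{p_i}h_i(x,y,p_i),\\
R_i(U)&=f_i(u,v)-s(v|D_i)+u^T\omega_i+g_i(u,v,r_i)-r_i^T\nabla_{r_i}g_i(u,v,r_i),\\
a_i(X)&=\nabla_yf_i(x,y)-z_i+\nabla_{p_i}h_i(x,y,p_i),\qquad A(X)=\sum\lambda_ia_i(X),\\
B(U)&=\sum\lambda_i\,[\nabla_xf_i(u,v)+\omega_i+\nabla_{r_i}g_i(u,v,r_i)].
\end{aligned}$$
The Mond–Weir pair of [6, 9] is

**(MHNP)** Minimize $P(X)$ subject to
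$$-A(X)\in Q_2^*,\quad y^TA(X)\ge0,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1;$$

**(MHND)** Maximize $R(U)$ subject to
$$B(U)\in Q_1^*,\quad u^TB(U)\le0,\quad v\in Q_2,\quad\omega_i\in C_i,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1.$$

Two signs in $R_l$ are misprinted in [9]; we follow the form used in the proof there. Given $\bar X=(\bar x,\bar y,\bar\lambda,\bar z,\bar p)$, we write
$$\bar a_i=a_i(\bar X),\quad\bar A=A(\bar X),\quad E=\operatorname{span}\{\bar a_1,\dots,\bar a_l\},\quad H=\sum\bar\lambda_i\nabla_{yy}f_i(\bar x,\bar y).$$

In the following theorem, (I)–(V) are the conditions of [9, Theorem 3.1], while (VI) and (VII) are added.

**Theorem 3.1** (Strong Duality) *Let $\bar X$ be $K$-weakly efficient for (MHNP), with each $f_i$ twice differentiable at $(\bar x,\bar y)$ and each $h_i$ twice differentiable at $(\bar x,\bar y,\bar p_i)$. Assume that:*

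- (I) *at $(\bar x,\bar y,0)$ we have $h_i=g_i=0$, $\nabla_{p_i}h_i=\nabla_yh_i=0$ and $\nabla_xh_i=\nabla_{r_i}g_i$ for all $i$;*
- (II) *each $\nabla_{p_ip_i}h_i(\bar x,\bar y,\bar p_i)$ is nonsingular;*
- (III) *$\bar a_1,\dots,\bar a_l$ are linearly independent;*
- (IV) *$\nabla_yh_i=\nabla_{p_i}h_i$ at $(\bar x,\bar y,\bar p_i)$ for all $i$;*
- (V) *$K$ is a closed convex cone containing $\mathbb R^l_+$;*
- (VI) *$E+H(E^\perp)+\bar p_1^\perp+\dots+\bar p_l^\perp=\mathbb R^m$;*
- (VII) *(a) $\operatorname{int}Q_2^*\ne\emptyset$, or (b) some $\nabla_{p_j}h_j$ is continuous near $(\bar x,\bar y,\bar p_j)$, or (c) $l=m$.*

*Then*

- (i) *$\bar p_i=0$ for all $i$;*
- (ii) *there are $\bar\omega_i\in C_i$ such that $\bar U=(\bar x,\bar y,\bar\lambda,\bar\omega,0)$ is feasible for (MHND) and $R(\bar U)=P(\bar X)$.*

*If also weak duality holds, that is, $R(U)-P(\bar X)\notin\operatorname{int}K$ for all feasible $U$, then $\bar U$ is $K$-weakly efficient for (MHND). The same implication holds for the dual with $\lambda$ fixed at $\bar\lambda$.*

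For the last assertion, [9] appeals to [6, Theorem 2.1]. We have stated the weak duality relation itself, so that any sufficient condition for it can be used.

*Proof* By (V), every $\bar\lambda_i$ is positive, and no feasible point strictly lowers all the objectives. We first assume (VII)(a). Put
$$S_i=\nabla_xf_i(\bar x,\bar y)+\nabla_xh_i(\bar x,\bar y,\bar p_i)+C_i.$$
We claim that, for all $x\in Q_1$, $z_i\in D_i$, $q_i\in\mathbb R^m$ and $c\in Q_2^*$,
$$\sum\bar\lambda_i\delta_i+\bar y^Tc\ge0,\quad\text{where }\ \delta_i=s(x|S_i)-s(\bar x|S_i)-\bar y^T(z_i-\bar z_i)-\bar p_i^Tq_i.\tag{3.1}$$

Given $\eta\in\mathbb R^m$ and $\nu\in\mathbb R^l$, consider, for $t\downarrow0$,
$$X_t=\bar X+t\,(x-\bar x,\ \eta,\ \nu,\ z-\bar z,\ \pi).$$
Here $\pi_i$ is determined, using (II), by requiring that $\nabla_{p_i}h_i$ have derivative $q_i$ along this line at $t=0$. When $h_i-p_i^T\nabla_{p_i}h_i$ is differentiated, the two terms $\pm\pi_i^T\nabla_{p_i}h_i$ cancel. Thus the chain rule, (IV) and the convexity of $s(\cdot|C_i)$ give
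$$P_i(X_t)\le P_i(\bar X)+t(\delta_i+\bar a_i^T\eta)+o(t),\tag{3.2}$$
$$A(X_t)=\bar A+t\Big(d+\sum\nu_i\bar a_i+H\eta+\sum\bar\lambda_iq_i\Big)+o(t),\tag{3.3}$$
where $d$ depends only on $x$ and $z$.

Suppose that $\sum\bar\lambda_i\delta_i+\bar y^Tc<0$. After moving $c$ slightly, we may assume that $c\in\operatorname{int}Q_2^*$. Denote this negative number by $-2\varepsilon$. By (III), choose $\eta$ with
$$\bar a_i^T\eta=-\delta_i-\varepsilon\quad\text{for all }i,\qquad\text{so that}\quad\bar A^T\eta=\bar y^Tc+\varepsilon.$$
Adding a vector of $E^\perp$ to $\eta$, and a vector of $\bar p_i^\perp$ to each $q_i$, changes none of the numbers $\delta_i$ and $\bar a_i^T\eta$. By (VI), such additions and a suitable $\nu$ make the bracket in (3.3) equal to $-\bar A-c$. Then, for small $t>0$,
$$-A(X_t)=(1-t)(-\bar A)+t\,(c+o(1))\in Q_2^*,\tag{3.4}$$
$$(\bar y+t\eta)^TA(X_t)=(1-t)\,\bar y^T\bar A+t\varepsilon+o(t)>0.\tag{3.5}$$
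The $x$- and $z_i$-components of $X_t$ lie in $Q_1$ and $D_i$ by convexity, and its weight vector stays in $\operatorname{int}K^*$. Normalizing the weights to have sum $1$ multiplies $A$ by a positive number and leaves $P$ unchanged. We obtain a feasible point at which, by (3.2), every objective has fallen by at least $t\varepsilon+o(t)$. This contradiction proves (3.1).

Now start from $(x,z,q,c)=(\bar x,\bar z,0,0)$ in (3.1) and vary one argument at a time.

- Taking $q_i=\bar p_i$ gives $\bar p_i=0$, which is (i).
- Varying $c$ gives $\bar y\in Q_2^{**}=Q_2$.
- Varying $z_i$ gives $\bar y^T\bar z_i=s(\bar y|D_i)$.
- Varying $x$ shows that $\bar x$ minimizes $\sum\bar\lambda_is(x|S_i)$ over $Q_1$.

By (i) and (I), $S_i=\nabla_xf_i(\bar x,\bar y)+\nabla_{r_i}g_i(\bar x,\bar y,0)+C_i$. Lemma 2.1 therefore supplies $\bar\omega_i\in C_i$ with
$$B(\bar U)\in Q_1^*,\qquad\bar x^TB(\bar U)=0,\qquad\bar x^T\bar\omega_i=s(\bar x|C_i).\tag{3.6}$$
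Hence $\bar U$ is feasible, and
$$P_i(\bar X)=f_i(\bar x,\bar y)+s(\bar x|C_i)-s(\bar y|D_i)=R_i(\bar U).$$
This proves (ii). Substituting $R(\bar U)$ for $P(\bar X)$ in the weak duality relation gives the last assertion, and case (a) is complete.

Interior points served only to absorb the error in (3.4). In cases (b) and (c) we leave $c\in Q_2^*$ where it is and modify $X_t$ so that $A=(1-t)\bar A-tc$ exactly, while preserving (3.2). Then (3.4), (3.5) and the rest of the proof still hold.

In case (c), the vectors $a_i(X_t)$ form a basis converging to the basis $\bar a_1,\dots,\bar a_l$. Take as weights the coordinates of $(1-t)\bar A-tc$ in this basis. They tend to $\bar\lambda$, and $P$ does not depend on them.

In case (b) we use a fixed point correction, as in Halkin [5]. Add $tw$, with $\|w\|\le1$, to the $p_j$-component of $X_t$. The value of $A$ becomes
$$(1-t)\bar A-tc+t\,(Mw+\rho_t(w)),\qquad M=\bar\lambda_j\nabla_{p_jp_j}h_j(\bar x,\bar y,\bar p_j).$$
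Here $\rho_t$ is continuous for small $t$ by (b), and $\rho_t\to0$ uniformly because $A$ is differentiable at $\bar X$. So $-M^{-1}\rho_t$ is eventually a continuous self-map of the closed unit ball. By Brouwer's theorem it has a fixed point $w_t$, and $w_t\to0$. The choice $w=w_t$ removes the error and changes $P$ by $o(t)$. $\square$

*Remark 3.1* Conclusion (i) implies (VI). Under the other hypotheses, (VI) is therefore necessary and sufficient for (i) and (ii) to hold together. It is also satisfied in each of the following cases.

1. $l=m$. Then $E=\mathbb R^m$ by (III), and (VII) holds too, so nothing has been added to the hypotheses of [9].
2. $H$ is positive or negative definite, a type of assumption going back to [3]. If $\eta\in E^\perp$ and $H\eta\in E$, then $\eta^TH\eta=0$ and so $\eta=0$. Counting dimensions gives $E+H(E^\perp)=\mathbb R^m$.
3. $\bar p\ne0$ implies $\bar p_i^T\bar a_k\ne0$ for some $i,k$. Then $E+\bar p_i^\perp=\mathbb R^m$ for some $i$. Nonorthogonality conditions of this kind are familiar in the subject; compare [1, 2].

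The argument in [9] breaks down where its equation (3.9) and condition (III) are used to conclude that a vector $\beta-\mu\bar y$, orthogonal to all the $\bar a_i$, must vanish. This inference requires the $\bar a_i$ to span $\mathbb R^m$. The next example shows that the statement itself fails without (VI).

**Example 3.1** Let $1\le l<m$ and $n=1$, and let $b_1,\dots,b_m$ be the standard basis of $\mathbb R^m$. Take $K=\mathbb R^l_+$, $Q_1=\mathbb R_+$, $Q_2=\mathbb R^m_+$, $C_i=\{0\}$, $D_i=\{0\}$ and
$$f_i=-x-y_i+2y_m,\qquad h_i=(xb_m-2y)^Tp_i-\|p_i\|^2,\qquad g_i=0.$$
Then
$$P_i=f_i+\|p_i\|^2,\qquad a_i=-b_i+(2+x)b_m-2(y+p_i).$$
At a feasible point, the last coordinate of the constraint $-A\in\mathbb R^m_+$ gives $\sum\lambda_ib_m^T(y+p_i)\ge1+x/2>0$. By convexity of the square, $\sum\lambda_i\|y+p_i\|^2\ge(1+x/2)^2$. Hence
$$\lambda^TP-y^TA=\sum\lambda_i\|y+p_i\|^2+\|y\|^2-x-xy_m\ \ge\ 1+(y_m-x/2)^2\ \ge\ 1.\tag{3.7}$$
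Since $y^TA\ge0$, every feasible point has some $P_i\ge1$.

The point $\bar x=0$, $\bar y=0$, $\bar\lambda=e/l$, $\bar z=0$, $\bar p_i=b_m$ has $\bar a_i=-b_i$ and $P(\bar X)=e$. It is therefore feasible and $K$-weakly efficient. Condition (I) holds because $h_i$, $g_i$ and their gradients vanish at the origin. The Hessians in (II) equal $-2I$, both sides of (IV) equal $-2b_m$, and (III), (V) and (VII)(a) are clear.

Nevertheless $\bar p_i\ne0$. Moreover, $B(U)=-1\notin Q_1^*$ whenever $\omega_i\in C_i$ and $\lambda^Te=1$, so (MHND) has no feasible point. Both (i) and (ii) of [9, Theorem 3.1] fail.

For converse duality, define the *reflected data* by exchanging $n$ with $m$, $Q_1$ with $Q_2$ and $C_i$ with $D_i$, and setting
$$\tilde f_i(y,x)=-f_i(x,y),\quad\tilde h_i(y,x,r_i)=-g_i(x,y,r_i),\quad\tilde g_i(y,x,p_i)=-h_i(x,y,p_i).$$

**Theorem 3.2** (Converse Duality) *Let $\bar U=(\bar u,\bar v,\bar\lambda,\bar\omega,\bar r)$ be $K$-weakly efficient for (MHND). Suppose that the reflected data satisfy the differentiability assumptions and (I)–(VII) of Theorem 3.1 at $(\bar v,\bar u,\bar\lambda,\bar\omega,\bar r)$. Then $\bar r=0$, and there are $\bar z_i\in D_i$ such that $(\bar u,\bar v,\bar\lambda,\bar z,0)$ is feasible for (MHNP) with value $R(\bar U)$. Under weak duality this point is $K$-weakly efficient.*

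*Proof* After the first two variables are exchanged, the reflected data give $\tilde P=-R$, $\tilde R=-P$, $\tilde A=-B$ and $\tilde B=-A$. Reflection thus interchanges the two programs, and Theorem 3.1 applies. $\square$

## 4 Wolfe Type Duality

In the same notation, the Wolfe pair is

**(WHNP)** Minimize $P(X)-(y^TA(X))e$ subject to
$$-A(X)\in Q_2^*,\quad x\in Q_1,\quad z_i\in D_i,\quad\lambda\in K^*,\quad\lambda^Te=1;$$

**(WHND)** Maximize $R(U)-(u^TB(U))e$ subject to
$$B(U)\in Q_1^*,\quad v\in Q_2,\quad\omega_i\in C_i,\quad\lambda\in K^*,\quad\lambda^Te=1.$$

Inequality (3.7) holds on the whole feasible set of (WHNP), so Example 3.1 also refutes [9, Theorem 4.1]. The objective now depends on $\lambda$, and the weights cannot be renormalized freely. We therefore replace $E$ by
$$E_0=\Big\{\sum\nu_i\bar a_i:\ \nu^Te=0\Big\}.$$
We also assume $\bar\lambda\in\operatorname{int}K^*$, which the proof in [9] uses tacitly.

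**Theorem 4.1** (Strong Duality) *Let $\bar X$ be $K$-weakly efficient for (WHNP), with $\bar\lambda\in\operatorname{int}K^*$. Assume the differentiability conditions and (I)–(V) of Theorem 3.1, condition (VI) with $E_0$ in place of $E$, and (VII)(a) or (b). Then $\bar p=0$, and there are $\bar\omega_i\in C_i$ such that $\bar U=(\bar x,\bar y,\bar\lambda,\bar\omega,0)$ is feasible for (WHND) and the two objective values coincide. Under weak duality $\bar U$ is $K$-weakly efficient.*

*Proof* With $x,z,q,c$ and $\delta_i$ as in (3.1), we claim that
$$\sigma:=\sum\bar\lambda_i\delta_i+\bar y^T(c+\bar A)\ge0.\tag{4.1}$$
In case (a) it suffices to treat $c\in\operatorname{int}Q_2^*$. Choose $\eta$ with $\bar a_i^T\eta=-\delta_i$. Arrange (3.4) as before, now taking $\nu^Te=0$ and changing $\eta$ by a vector of $E_0^\perp$. In case (b), also apply the fixed point correction. Then $X_t$ is feasible for small $t>0$. Since $\bar a_i-\bar A\in E_0$, we still have
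$$\delta_i+(\bar a_i-\bar A)^T\eta=\sum_k\bar\lambda_k\delta_k.$$
The derivative of $y^TA$ along $X_t$ at $t=0$ is $\bar A^T\eta-\bar y^T(c+\bar A)$. By (3.2), each Wolfe objective is thus at most its value at $\bar X$ plus $t\sigma+o(t)$. Weak efficiency gives (4.1).

At $(x,z,q,c)=(\bar x,\bar z,0,0)$, inequality (4.1) reads $\bar y^T\bar A\ge0$. Letting $c$ run along the rays of $Q_2^*$ gives $\bar y\in Q_2$, and hence $\bar y^T\bar A\le0$. So $\bar y^T\bar A=0$, and (4.1) is exactly (3.1). As before, we obtain $\bar p=0$, (3.6) and $P(\bar X)=R(\bar U)$. The terms $\bar y^T\bar A$ and $\bar x^TB(\bar U)$ both vanish, and all the assertions follow. $\square$

Reflection interchanges the Wolfe programs as well, which yields the last result.

**Theorem 4.2** (Converse Duality) *Let $(\bar u,\bar v,\bar\lambda,\bar\omega,\bar r)$ be $K$-weakly efficient for (WHND), and let the reflected data satisfy the assumptions of Theorem 4.1 at $(\bar v,\bar u,\bar\lambda,\bar\omega,\bar r)$. Then $\bar r=0$, and there are $\bar z_i\in D_i$ such that $(\bar u,\bar v,\bar\lambda,\bar z,0)$ is feasible for (WHNP) with the same objective value. Under weak duality this point is $K$-weakly efficient.*
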